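\documentclass[conference]{IEEEtran}
\usepackage{amsthm,mathtools,amssymb,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\calx}{\mathcal{X}}
\newcommand{\cali}{\mathcal{I}}
\newcommand{\calm}{\mathcal{M}}
\newcommand{\calu}{\mathcal{U}}
\newcommand{\dkl}{D_{\mathrm{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Full Convergence of the Iterative Bayesian Update under Arbitrary Update Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
The iterative Bayesian update (IBU) estimates a distribution from locally obfuscated data by repeatedly averaging the posteriors of the users. ElSalamouny and Palamidessi showed that its likelihood converges to the maximum, even if the maximizers are not unique or lie on the border of the simplex. Their theorem requires every posterior to be recomputed at every step. We remove this requirement and strengthen the conclusion. The posteriors may be recomputed in any order, in any groups, and with unbounded waiting times. As long as each is recomputed infinitely often, the estimates converge to a single maximum likelihood estimator along a path of finite length. After $k$ rounds, where a round ends once every user has been visited, the distance to the limit is $O(1/k)$ and the log-likelihood gap is $O(1/k^2)$. Both exponents are optimal, and no assumption on the mechanisms is needed. For differentially private mechanisms the constants in these two bounds do not depend on the schedule, while for general mechanisms they may.
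\end{abstract}

\section{Introduction}

Under local privacy, a data collector receives only noisy versions of the users' secrets, and has to infer from them how the secrets are distributed. A standard tool for this task is the iterative Bayesian update (IBU) \cite{AA01,AST05}, an instance of the Expectation-Maximization (EM) method. It takes the current estimate as a prior, computes the posterior distribution of each user's secret, and returns the average of these posteriors as the next estimate.

ElSalamouny and Palamidessi \cite{EP19} extended the IBU to a model in which each user chooses their own mechanisms. They pointed out that the maximum likelihood estimator (MLE) need not be unique, and that in practice it often has zero components. Their main result on the IBU \cite[Theorem 5]{EP19} covers these situations: from any fully supported start, the log-likelihood increases to its global maximum. More is known about the same iteration from other fields. The estimates themselves converge \cite{CT84,VSK85}. After $t$ steps the log-likelihood gap is $O(1/t)$ and the distance to the set of MLEs is $O(1/\sqrt t)$ \cite{Zhao}.

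All these results assume that the users are processed in lockstep. In the model of \cite{EP19} this is a real restriction. Users with different mechanisms cannot be merged into one histogram, so each step is a pass over the whole dataset. If the records are held by several parties, each step also waits for the slowest of them. The natural remedy, due to Neal and Hinton \cite{NH98}, is to store the posteriors and to refresh only some of them at each step. This is post-processing of the noisy data and has no effect on privacy. The rates and the convergence results for the iterates that we know for such methods assume a random order, or a bound on the time between two refreshes of a user (see Section~\ref{sec:related}).

In this paper we assume only that each user is refreshed infinitely often. Divide time into \emph{rounds}, each ending as soon as every user has been refreshed in it. A round may be arbitrarily long. We prove that, for arbitrary mechanisms and data, the estimates $\theta^t$ converge to an MLE $\hat\theta$, and that at any time $t$ after the $k$-th round
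\[
\sum_{\tau\ge t}\|\theta^{\tau+1}-\theta^\tau\|\le \frac Ck,
\qquad L(\hat\theta)-L(\theta^t)\le\frac C{k^2},
\]
where $L$ is the log-likelihood. The ordinary IBU is the case in which each round is one step.

The classical arguments do not extend to this setting, since neither the likelihood nor the divergence from an MLE remains monotone. There is a decreasing free energy, but it controls only the squares of the step sizes. It does not prevent a long round of small steps from carrying the estimate far along the set of MLEs. Most of our work goes into excluding such a drift, in particular near the border of the simplex.

\subsection{Contributions}
\begin{itemize}
\item We prove that the IBU converges to a single MLE, with finite length and with the above rates, under every schedule that visits each user infinitely often (Theorem~\ref{thm:main}). We do not assume that the MLE is unique, interior or nondegenerate.
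\item We show that for differentially private mechanisms the rates hold uniformly over all such schedules (Theorem~\ref{thm:uniform}).
\item We show that the estimates still converge if some users leave forever, and we characterize the limit (Corollary~\ref{cor:leave}).
\item We give examples showing that the exponents are optimal, and that uniformity can fail for other mechanisms.
\end{itemize}

\subsection{Structure of the paper}
Section~\ref{sec:prelim} defines the model and the algorithm, and Section~\ref{sec:examples} contains the examples. Section~\ref{sec:global} establishes the convergence of the likelihood, and Section~\ref{sec:full} that of the estimates. Section~\ref{sec:cases} treats private mechanisms and users who leave. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and open questions. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

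\subsection{Local privacy model and MLEs}
Let $\calx$ be a finite set of secrets, $\Delta$ the set of distributions on $\calx$, and $\cali=\{1,\dots,n\}$ the set of users. As in \cite{EP19}, the mechanisms and the data are summarized by a matrix $G=[g_{xi}]$, where $g_{xi}\ge0$ is the probability of the output observed from user $i$ when the secret is $x$. We write $g_i$ for the $i$-th column, and say that $i$ \emph{sees} $x$ if $g_{xi}>0$. Every user sees some secret. A secret seen by nobody has posterior probability $0$ and can be deleted, so we assume that there is none.

We allow weights $w_i>0$ with $\sum_iw_i=1$, and put
\[
L(\theta)=\sum_iw_i\log\ip{\theta}{g_i},\qquad
r_x(\theta)=\sum_i\frac{w_ig_{xi}}{\ip\theta{g_i}} .
\]
For $w_i=1/n$, this is the log-likelihood of \cite{EP19} divided by $n$. The function $L$ is concave, with gradient $r$. An MLE is a maximizer of $L$ on $\Delta$, and $L^*$ denotes the maximum. Since $\ip\theta{r(\theta)}=1$, a distribution $\theta$ is an MLE exactly when $r_x(\theta)\le1$ for all $x$, and then $r_x(\theta)=1$ whenever $\theta_x>0$. We call an MLE \emph{nondegenerate} if $r_x(\theta)<1$ whenever $\theta_x=0$.

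The symbol $\|\cdot\|$ denotes the $\ell_1$ norm of a vector or array. For distributions $a,b$ we use the standard inequalities
\begin{equation}\label{eq:kl}
\begin{gathered}
\dkl(a\|b)\ge\max\Big\{\tfrac12\|a-b\|^2,\ \sum_j(\sqrt{a_j}-\sqrt{b_j})^2\Big\},\\
\dkl(a\|b)\le\sum_j(a_j-b_j)^2/b_j .
\end{gathered}
\end{equation}

\subsection{The IBU with a schedule}
The weighted posterior of user $i$ under a prior $\theta$ is
\[
T_i(\theta)_x=w_i\,\theta_xg_{xi}/\ip\theta{g_i}.
\]
The array $T(\theta)$ with rows $T_i(\theta)$ is a distribution on $\cali\times\calx$.

\begin{definition}[Run]
A \emph{schedule} is a sequence $(S_t)_{t\ge0}$ of subsets of $\cali$. Given fully supported initial priors $\psi^0_1,\dots,\psi^0_n\in\Delta$, its \emph{run} is defined by
\[
p_i^t=T_i(\psi_i^t),\quad \theta^t=\sum_ip_i^t,\quad
\psi_i^{t+1}=\begin{cases}\theta^t& i\in S_t,\\ \psi_i^t& i\notin S_t.\end{cases}
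\]
The users in $S_t$ are \emph{refreshed} at step $t$.
\end{definition}

Refreshing one user costs $O(|\calx|)$ operations. With equal weights, a common initial prior and $S_t=\cali$, we obtain Algorithm~1 of \cite{EP19}, with time shifted by one. In every run $\theta^t$ is fully supported, and $p^t_{ix}>0$ exactly when $i$ sees $x$.

A \emph{segment} $J=[s,t]$ of a run consists of the times $s,\dots,t$ and the steps $s,\dots,t-1$. The \emph{size} of step $\tau$ is
\[
\ell_\tau=\|p^{\tau+1}-p^\tau\|\ \ge\ \|\theta^{\tau+1}-\theta^\tau\|,
\]
and the \emph{length} $\ell(J)$ is the sum of $\ell_\tau$ over the steps of $J$. We use the same notation for the sum of any other quantity attached to steps.

\begin{definition}[Rounds]
A schedule is \emph{fair} if every user is refreshed infinitely often. In that case let $t_0=0$, and let $t_k$ be the first time such that every user is refreshed in $[t_{k-1},t_k]$. This segment is the $k$-th \emph{round}.
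\end{definition}

\subsection{The free energy}
We measure progress by the free energy of Neal and Hinton \cite{NH98}, normalized to have minimum $0$:
\begin{equation}\label{eq:E}
E_t=L^*-L(\theta^t)+\dkl\big(p^t\,\|\,T(\theta^t)\big).
\end{equation}
It bounds the log-likelihood gap from above. The following descent property is well known \cite{CT84,NH98}.

\begin{lemma}\label{lem:descent}
In every run, $E_t-E_{t+1}\ge\dkl(p^t\|p^{t+1})\ge\ell_t^2/2$. If $S_t=\cali$, then also $L(\theta^{t+1})\ge L(\theta^t)$.
\end{lemma}

Table~\ref{tab:notation} collects the main symbols.

\begin{table}[t]
\caption{Main notation}\label{tab:notation}
\begin{tabular}{r p{0.35\textwidth}}
\toprule
$g_{xi}$ & probability of the output of user $i$ given the secret $x$\\
$L,\ r$ & log-likelihood and its gradient\\
$T_i(\theta)$ & weighted posterior of user $i$ under the prior $\theta$\\
$\psi^t_i,\ p^t_i$ & last prior used for user $i$, and the stored posterior\\
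$\theta^t$ & estimate at time $t$\\
$S_t,\ \ell_t$ & users refreshed at step $t$, and size of that step\\
$t_k$ & end of the $k$-th round\\
$E_t$ & free energy\\
\bottomrule
\end{tabular}
\end{table}

\section{Limits on what can be proved}\label{sec:examples}
All examples in this section have equal weights.

\subsection{The likelihood may decrease}
Let $g_1=(\frac23,\frac13)$ and $g_2=(\frac13,\frac23)$, with priors $\psi^0_1=(\frac13,\frac23)$ and $\psi_2^0=(\frac23,\frac13)$. Then $\theta^0=(\frac12,\frac12)$, which is the unique MLE $\hat\theta$. Refreshing user $1$ gives $\theta^1=(\frac7{12},\frac5{12})$. So $L(\theta^t)$ can decrease and $\dkl(\hat\theta\|\theta^t)$ can increase. The proofs in \cite{EP19,CT84,Zhao} rest on the monotonicity of these quantities.

\subsection{The rates cannot be improved}\label{sec:sharp}
Consider the example of \cite{EP19} in which a randomized response on $\{1,2,3\}$ reports the true value with probability $\frac12$ and each other value with probability $\frac14$, and the observations are $1,2,2,3$. The unique MLE is $\hat\theta=(0,1,0)$. It is degenerate, since $r_x(\hat\theta)=1$ for all $x$. With uniform priors and $S_t=\cali$, we have $\theta^t=(a_t,1-2a_t,a_t)$, where $0<a_t<\frac13$ and
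\[
a_{t+1}=a_t\,\frac{1-a_t/2}{1-a_t^2}.
\]
Hence $a_t$ decreases to $0$ and $1/a_{t+1}-1/a_t\to\frac12$. Here $t_k=k$, so
\[
\|\theta^{k}-\hat\theta\|\sim\frac8k,\qquad
L^*-L(\theta^k)=-\tfrac12\log(1-a_k^2)\sim\frac2{k^2}.
\]

\subsection{The constants may depend on the schedule}\label{sec:nonuniform}
Let $g_1=(1,\frac23,0)$ and $g_2=(0,\frac14,1)$, and let both priors be $(\frac1{10},\frac8{10},\frac1{10})$. The unique MLE is $(\frac12,0,\frac12)$, and $p_2^0=(0,\frac13,\frac16)$. While user $2$ waits, we have $\theta_1+\theta_2=\frac56$ and $\ip\theta{g_1}\ge\frac59$. Each refresh of user $1$ then multiplies $\theta_1$ by at most $\frac9{10}$. At all times $\ip\theta{g_1}\ge\frac13$, so no step multiplies $\theta_1$ by more than $\frac32$.

Given $k$, refresh user $1$ alone sufficiently many times, and afterwards refresh both users at every step. Then $\theta_1^{t_k}\le\frac14$. For this matrix, no bound that tends to $0$ with $k$ can hold for all fair schedules at once.

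\section{Convergence of the likelihood}\label{sec:global}
Fix $G$, the weights and the initial priors. We first show that a waiting user restricts the motion of the estimate. Small steps of the other users, however many, can hardly change a component on which the waiting user's posterior has substantial mass. Call a sequence of segments, possibly from different runs, \emph{slow} if the largest step size in its $h$-th segment tends to $0$ as $h\to\infty$.

\begin{lemma}[Pinning]\label{lem:pin}
Let $S\subseteq\cali$, and let $[a_h,b_h]$ be a slow sequence of segments in which only users of $S$ are refreshed. Then for all $j\notin S$ and $x\in\calx$,
\[
p_{jx}^{a_h}\,\big|\theta_x^{b_h}-\theta_x^{a_h}\big|\to0 .
\]
\end{lemma}

It follows that the normalizing constants $\ip{\psi^t_i}{g_i}$ settle near one of finitely many vectors. If that vector is not optimal, some component of the estimate grows geometrically from round to round, which cannot go on forever. To state the outcome uniformly, let $\mu_k=\min_{i,x}\psi_{ix}^{t_k}$.

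\begin{proposition}\label{prop:global}
Let $\mathcal F$ be a family of fair schedules such that $\inf_{\mathcal F}\mu_k>0$ for every $k$. Then $\sup_{\mathcal F}E_{t_k}\to0$ as $k\to\infty$.
\end{proposition}

A single fair schedule is such a family. Hence $L(\theta^t)\to L^*$ under every fair schedule, which together with Lemma~\ref{lem:descent} already contains \cite[Theorem 5]{EP19}.

\section{Full convergence of the estimates}\label{sec:full}

\subsection{The length of a run near an MLE}
A segment is \emph{$\eta$-near} $\theta^*$ if $\|\theta^\tau-\theta^*\|\le\eta$ at all of its times. The next proposition is the core of the paper. Its bound does not depend on the number of steps or on which users are refreshed.

\begin{proposition}[Length]\label{prop:length}
For every MLE $\theta^*$ there are $\eta,C>0$, depending only on $G,w,\theta^*$, such that every segment $J=[s,t]$ that is $\eta$-near $\theta^*$ satisfies $\ell(J)\le C\sqrt{E_s}$.
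\end{proposition}

The difficulty comes from the degenerate components, those with $\theta_x^*=0$ and $r_x(\theta^*)=1$. The linearized iteration does not contract them, and their motion forces the other components to move. We show that, up to a summable error, such a component moves in the direction of $r_x-1$. We then treat the users and the degenerate components alike, in one induction on their number.

\subsection{The progress made in a round}
Near an MLE, every round either uses a fixed share of the length allowed by Proposition~\ref{prop:length}, or lowers the free energy by a definite amount.

\begin{proposition}[Progress]\label{prop:round}
For every MLE $\theta^*$ there are $\eta,c>0$, depending only on $G,w,\theta^*$, such that every round $J=[s,t]$ that is $\eta$-near $\theta^*$ and has $E_s\le1$ satisfies
\[
\ell(J)\ge c\sqrt{E_s}\qquad\text{or}\qquad E_s-E_t\ge c\,E_s^{3/2}.
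\]
If $\theta^*$ is nondegenerate, the exponent $3/2$ can be replaced by $1$.
\end{proposition}

\subsection{Convergence to an MLE}
The three propositions combine to give our main result.

\begin{theorem}[Full convergence]\label{thm:main}
Consider any matrix $G$, any weights, any fully supported initial priors and any fair schedule. Then $\theta^t$ converges to an MLE $\hat\theta$. Moreover, there is a constant $C$ such that for all $k\ge1$ and $t\ge t_k$ we have $\sum_{\tau\ge t}\ell_\tau\le C/k$ and
\begin{equation}\label{eq:rates}
\|\theta^t-\hat\theta\|\le \frac Ck,\qquad L^*-L(\theta^t)\le\frac C{k^2}.
\end{equation}
If $\hat\theta$ is nondegenerate, these three quantities decay geometrically in $k$.
\end{theorem}

The exponents are optimal by Section~\ref{sec:sharp}. The constant may depend on the run, and by Section~\ref{sec:nonuniform} its dependence on the schedule cannot be avoided in general. For the ordinary IBU, \eqref{eq:rates} doubles both exponents of \cite{Zhao}. Note, however, that the constant in the likelihood bound of \cite{Zhao} is explicit and independent of the data, whereas ours is not.

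\section{Private mechanisms and users who leave}\label{sec:cases}

\subsection{Differentially private mechanisms}
Suppose that a mechanism satisfies $\epsilon$-local differential privacy or $\epsilon$-geo-indistinguishability. An output that is possible for one secret is then possible for all secrets. So $G$ has no zero entry when the users apply, for instance, $k$-ary randomized response, \textsc{Rappor} or geometric noise, in any combination and with any finite privacy levels. In this case no schedule can delay the convergence as in Section~\ref{sec:nonuniform}.

\begin{theorem}[Uniform rates]\label{thm:uniform}
If all entries of $G$ are positive, then \eqref{eq:rates} holds for all fair schedules with one constant $C$, which depends only on $G$, the weights and the initial priors.
\end{theorem}

The limit $\hat\theta$ may still depend on the schedule when the MLE is not unique. The matrix in Section~\ref{sec:sharp} is positive, so the exponents remain optimal.

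\subsection{Users who leave}
Fairness is needed only to identify the limit. A user who is never refreshed again acts as a fixed vector of pseudo-counts.

\begin{corollary}\label{cor:leave}
Under every schedule, fair or not, $\sum_t\ell_t<\infty$. Let $S$ be the set of users refreshed infinitely often, and let $c$ be the sum of the final vectors $p_j$ over $j\notin S$. Then $\theta^t$ converges to a maximizer on $\Delta$ of
\[
\sum_{i\in S}w_i\log\ip\theta{g_i}+\sum_{x:\,c_x>0}c_x\log\theta_x .
\]
\end{corollary}

\section{Related work}\label{sec:related}
The ordinary IBU coincides with Cover's algorithm for log-optimal portfolios \cite{Cover84} and with the EM algorithm of emission tomography \cite{VSK85}. Its convergence theory \cite{CT84,Zhao} was recalled in the introduction. For the related Arimoto--Blahut algorithm, Nakagawa et al.\ \cite{NTHW} traced convergence of order $1/t$ to degenerate zero components, which is the effect seen in Section~\ref{sec:sharp}.

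The algorithm that we study is the incremental EM of \cite{NH98}, known in tomography as COSEM \cite{HRG02}. Gunawardana and Byrne \cite{GB05} give conditions for incremental EM to converge in likelihood. Ahn et al.\ \cite{AFBH06} prove convergence to stationary points for cyclic methods of this kind, and Karimi et al.\ \cite{KWML19} obtain stationarity rates under random sampling. Srivastava et al.\ \cite{SDL} apply the free energy argument to a distributed EM. Latafat et al.\ \cite{LTAP} analyze related Bregman methods under random or essentially cyclic sampling. In the latter case they obtain convergence of the iterates from the Kurdyka--\L ojasiewicz inequality, with a bounded number of steps per round. To our knowledge, none of these results gives convergence of the estimates, or a rate, for arbitrary fair schedules when the maximizers are non-unique and on the border.

The closest precedents for Proposition~\ref{prop:length} concern projections. G\"unt\"urk and Thao \cite{GT} proved that relaxed projections onto finitely many subspaces, applied in any order, have trajectories of finite length under a regularity condition. Bauschke and Tung \cite{BT26} extended this to polyhedral cones, and gave counterexamples for more general convex sets. From this literature we borrow the induction on the number of active maps, and the idea of bounding a displacement by the square root of the energy lost \cite{KKM09}. Our maps are nonlinear and their geometry is singular on the border, so those theorems do not apply to them. Deriving rates from Hoffman's bound is a classical technique \cite{LT92}, also used in \cite{Zhao}.

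\section{Conclusion}\label{sec:conclusion}
We have shown that the IBU does not need to process the users in lockstep. Under every fair schedule it converges to a single MLE, with finite length and at optimal rates per round. For differentially private mechanisms these rates are uniform in the schedule.

Two questions remain open. Our constants come from compactness arguments and from an induction over the users, and explicit values would be useful for the standard mechanisms. Also, the stored posteriors may be arbitrarily old, but each refresh reads the current estimate. We have not treated refreshes that read an outdated one.

\appendix

\subsection{Hoffman's error bound}
Apart from elementary facts, the proofs use only the following result.

\begin{theorem}[\cite{Hoffman}]\label{thm:hoffman}
For every real matrix $M$ there is a constant $C$ with the following property. For all vectors $b$ and $\theta$, if the system $M\phi\le b$ has a solution, then it has one with $\|\phi-\theta\|\le C\|(M\theta-b)^+\|$.
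\end{theorem}

\subsection{Proofs for the convergence of the likelihood}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
For an array $p$ with row sums $w_i$, let
\[
F(p,\phi)=\sum_{i,x}p_{ix}\log\frac{p_{ix}}{w_i\phi_xg_{xi}}
=\dkl(p\|T(\phi))-L(\phi).
\]
Then $E_t=L^*+F(p^t,\theta^t)$. The second and the first expression for $F$ give, respectively,
\begin{align*}
F(p^t,\theta^t)-F(p^{t+1},\theta^t)&=\dkl(p^t\|p^{t+1}),\\
F(p^{t+1},\theta^t)-F(p^{t+1},\theta^{t+1})&=\dkl(\theta^{t+1}\|\theta^t)\ge0.
\end{align*}
Adding them and using \eqref{eq:kl} proves the first claim. If $S_t=\cali$, then $-L(\theta^{t+1})\le F(p^{t+1},\theta^{t+1})\le F(p^{t+1},\theta^t)=-L(\theta^t)$.
\end{proof}

By Lemma~\ref{lem:descent}, $L(\theta^t)\ge L^*-E_0$. Each term of $L$ is bounded above, so there is $z_0>0$, independent of the schedule, with $\ip{\psi_i^t}{g_i}\ge z_0$ for all $i,t$. A \emph{state} is a tuple $\psi\in\Delta^n$ such that $Z_i:=\ip{\psi_i}{g_i}\ge z_0$ for all $i$. The states form a compact set. On it, $Z=(Z_i)_i$, $p_i=T_i(\psi_i)$, $\theta=\sum_ip_i$ and
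\[
E=L^*+\sum_{i,x}p_{ix}\log\frac{p_{ix}}{w_ig_{xi}}-\sum_x\theta_x\log\theta_x
\]
are continuous functions. We say that user $i$ is \emph{aligned} in a state if $p_{ix}(\psi_{ix}-\theta_x)=0$ for all $x$.

\begin{lemma}\label{lem:finite}
Fix $S\subseteq\cali$ and a vector $c$. Consider the states in which all users of $S$ are aligned and $\sum_{j\notin S}p_j=c$. On these states, the numbers $Z_i$ for $i\in S$, and $\theta_x$ for $c_x>0$, take only finitely many values.
\end{lemma}
\begin{proof}
In such a state let $Y_i$ be the support of $p_i$. For $i\in S$, alignment gives $Z_i=\sum_{x\in Y_i}\theta_xg_{xi}$, and $p_{ix}=w_i\theta_xg_{xi}/Z_i$ on $Y_i$. Consider the concave function
\[
f(\phi)=\sum_{i\in S}w_i\log\sum_{x\in Y_i}\phi_xg_{xi}+\sum_{x:\,c_x>0}c_x\log\phi_x .
\]
If $\theta_x>0$, then $\partial_xf(\theta)=(\sum_{i\in S}p_{ix}+c_x)/\theta_x=1$. If $\theta_x=0$, then $f$ does not depend on $\phi_x$. Hence $\theta$ maximizes $f$ on $\Delta$. The logarithm is strictly concave, so each logarithm in $f$ has the same argument at all maximizers. The numbers in the statement are therefore determined by $(Y_i)_{i\in S}$, for which there are finitely many choices.
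\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pin}]
We use induction on $|S|$. If $S=\emptyset$, nothing moves. Suppose that the claim holds for the proper subsets of $S$, and fails for $S$, $j$ and $x$. Along a subsequence, $\sum_{i\notin S}p_i^{a_h}$ converges to a vector $c$, the limit of $p_{jx}^{a_h}$ is positive (so $c_x>0$), and $\theta_x^{a_h}$ and $\theta_x^{b_h}$ converge to different limits $\alpha_0$ and $\alpha_1$.

Let $a'_h\le b_h$ be the first time such that all users of $S$ are refreshed in $[a_h,a'_h]$, or $b_h$ if there is no such time. In $[a_h,a_h'-1]$ only a proper subset of $S$ is refreshed, and we may assume that this subset does not depend on $h$. The induction hypothesis and slowness give $\theta_x^{a'_h}\to\alpha_0$. In particular $a'_h<b_h$ for large $h$.

Let $\alpha$ be any number between $\alpha_0$ and $\alpha_1$. By slowness there are times $\tau_h\in[a'_h,b_h]$ with $\theta_x^{\tau_h}\to\alpha$. For $i\in S$, let $\sigma_h\ge a_h$ be the last step before $\tau_h$ at which $i$ is refreshed, so that $\psi_i^{\tau_h}=\theta^{\sigma_h}$. In $[\sigma_h+1,\tau_h]$ only users of $S\setminus\{i\}$ are refreshed, and $p_i$ is constant. The induction hypothesis and slowness give
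\begin{equation}\label{eq:aligned}
p_{iy}^{\tau_h}\,(\psi_{iy}^{\tau_h}-\theta_y^{\tau_h})\to0\qquad\text{for all }y\in\calx .
\end{equation}
So any limit point of the states at the times $\tau_h$ is one of the states of Lemma~\ref{lem:finite}, and has $\theta_x=\alpha$. There are infinitely many choices of $\alpha$, which contradicts that lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
Let $\mathcal A$ be the compact set of states in which all users are aligned. By Lemma~\ref{lem:finite} with $S=\cali$, the value of $Z$ divides $\mathcal A$ into finitely many compact classes. On $\mathcal A$ the array $p$ determines $Z$, since $Z_i=w_i\theta_xg_{xi}/p_{ix}$ whenever $p_{ix}>0$. So the arrays $p$ of different classes are a positive distance apart.

Call a class \emph{good} if $\sum_iw_ig_{xi}/Z_i\le1$ for all $x$. On $\mathcal A$ we have $E=L^*-\sum_iw_i\log Z_i$. On a good class, Jensen's inequality gives, for any MLE $\theta^*$,
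\[
E=\sum_iw_i\log\frac{\ip{\theta^*}{g_i}}{Z_i}
\le\log\sum_x\theta^*_x\sum_i\frac{w_ig_{xi}}{Z_i}\le0 .
\]
Choose $\gamma>0$, and for each other class a secret $x$, such that $\sum_iw_ig_{xi}/Z_i\ge1+2\gamma$ on that class.

Fix $\varepsilon>0$. By uniform continuity there is $\rho>0$ such that:
\begin{itemize}
\item states within $\rho$ of a good class have $E<\varepsilon$;
\item states within $\rho$ of another class have $\sum_iw_ig_{xi}/Z_i\ge1+\gamma$ for the secret $x$ of that class;
\item two states within $\rho$ of different classes have arrays $p$ more than $\rho$ apart.
\end{itemize}
There is also $\beta\in(0,\rho)$ with the following property: if all users are refreshed in a segment whose steps have size at most $\beta$, then its last state is within $\rho$ of $\mathcal A$. Otherwise there would be a slow sequence of counterexamples. Applying Lemma~\ref{lem:pin} after the last refresh of each user, as for \eqref{eq:aligned}, would show that all limit points of their last states are in $\mathcal A$, a contradiction.

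Now take a schedule in $\mathcal F$ and $k<k'$. Suppose that $E_{t_{k'}}\ge\varepsilon$ and that all steps in $[t_k,t_{k'}]$ have size at most $\beta$. Then all states in $[t_{k+1},t_{k'}]$ are within $\rho$ of one and the same class, which is not good. For its secret $x$, and at all these times,
\[
\theta_x^t=\sum_i\frac{w_ig_{xi}}{Z_i^t}\,\psi^t_{ix}\ge(1+\gamma)\min_i\psi_{ix}^t .
\]
So $\min_i\psi^t_{ix}$ does not decrease, and it grows by a factor of at least $1+\gamma$ in each round. Consequently
\begin{equation}\label{eq:growth}
(1+\gamma)^{k'-k-1}\inf_{\mathcal F}\mu_{k+1}\le1 .
\end{equation}

Choose $k_0<k_1<\cdots$, independently of the schedule, so that \eqref{eq:growth} fails for each pair $(k_h,k_{h+1})$. If $E_{t_{k_h}}\ge\varepsilon$, then each of the $h$ blocks of rounds between $k_0$ and $k_h$ contains a step larger than $\beta$. Lemma~\ref{lem:descent} then gives $h\beta^2/2\le E_0$. Hence $E_{t_{k_h}}<\varepsilon$ for all schedules in $\mathcal F$ once $h>2E_0/\beta^2$.
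\end{proof}

\subsection{Proof of the length bound}\label{app:length}
Fix an MLE $\theta^*$. In this subsection and the next, all segments are $\eta$-near $\theta^*$, with $\eta\le1$ sufficiently small. The positive constants $C,c$ and those implicit in $O(\cdot)$ may change from line to line. They depend only on $G,w,\theta^*$, and \emph{not on $\eta$}.

Let $A$ be the support of $\theta^*$, let $B=\calx\setminus A$, and let $B_0=\{x\in B:r_x(\theta^*)=1\}$. Put
\[
W_{xi}=\frac{w_ig_{xi}}{\ip{\theta^*}{g_i}},\quad
y_i(\theta)=\frac{\ip\theta{g_i}}{\ip{\theta^*}{g_i}},\quad
p^*_{ix}=\theta_x^*W_{xi}.
\]
Thus $T_i(\theta)_x=\theta_xW_{xi}/y_i(\theta)$. The sum $\sum_iW_{xi}=r_x(\theta^*)$ equals $1$ on $A\cup B_0$ and is less than $1$ elsewhere. Since $\sum_iw_iy_i(\theta)=\ip\theta{r(\theta^*)}$, we have
\begin{multline}\label{eq:gap}
L^*-L(\theta)=\sum_iw_i\big(y_i(\theta)-1-\log y_i(\theta)\big)\\
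+\sum_x(1-r_x(\theta^*))\,\theta_x .
\end{multline}
In particular $|y_i(\theta^\tau)-1|\le C\sqrt{E_\tau}$.

For an array $\xi$ write $\xi_{+x}=\sum_i\xi_{ix}$. Define
\begin{align*}
u^\tau&=T(\theta^\tau)-p^\tau,& e_x^\tau&=r_x(\theta^\tau)-1,\\
d^\tau&=p^{\tau+1}-p^\tau,& \delta^\tau_x&=d^\tau_{+x}=\theta_x^{\tau+1}-\theta_x^\tau .
\end{align*}
Row $i$ of $d^\tau$ is $u_i^\tau$ if $i\in S_\tau$, and zero otherwise. We have the exact identity
\begin{equation}\label{eq:colsum}
u^\tau_{+x}=\theta_x^\tau e_x^\tau .
\end{equation}
The maps $T$ and $r$ are smooth near $\theta^*$, and along a step their derivatives are within $O(\eta)$ of those at $\theta^*$. Hence, with $z_i=y_i(\delta^\tau)$,
\begin{align}
u_{ix}^{\tau+1}-u_{ix}^\tau&=-d_{ix}^\tau+W_{xi}\delta_x^\tau-p^*_{ix}z_i+O(\eta\ell_\tau),\label{eq:du}\\
e_x^{\tau+1}-e_x^\tau&=-\textstyle\sum_iW_{xi}z_i+O(\eta\ell_\tau).\label{eq:de}
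\end{align}
In particular, $u$ and $e$ change by $O(\ell_\tau)$ at step $\tau$.

\subsubsection{The components outside the support}
Let $m_x^\tau=\sum_i|d_{ix}^\tau|$, so that $\ell_\tau=\sum_xm_x^\tau$, and let $U_x^\tau=\sum_i|u^\tau_{ix}|\ge m_x^\tau$. Let $N_x^\tau$ be the smaller of the masses of the positive and the negative part of $(u_{ix}^\tau)_i$. By \eqref{eq:colsum},
\begin{equation}\label{eq:U}
U_x^\tau=\theta_x^\tau|e_x^\tau|+2N_x^\tau .
\end{equation}
The part of a step that we treat as an error is
\[
\nu_\tau=\eta\ell_\tau+\sum_{x\in B_0}\min(m^\tau_x,N^\tau_x)+\sum_{x\in B\setminus B_0}m_x^\tau .
\]
If $e^\tau_x\ne0$, the entries $u^\tau_{ix}$ whose sign is opposite to that of $e^\tau_x$ have total mass $N^\tau_x$. Therefore
\begin{equation}\label{eq:sign}
e_x^\tau\delta_x^\tau\ge|e_x^\tau|\,(m_x^\tau-2\nu_\tau)\qquad\text{for }x\in B_0 .
\end{equation}

\begin{lemma}\label{lem:border}
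For every segment $J=[s,t]$:
\begin{enumerate}
\item[(i)] $\nu(J)\le C\big(\|u^s\|+\eta\,\ell(J)\big)$;
\item[(ii)] if $x\in B_0$ and $\bar e=\max_{s\le\tau\le t}|e_x^\tau|$, then
\[
\sum_i|u^t_{ix}-u_{ix}^s|\le C\big(\eta\bar e+\nu(J)\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $x\in B$ and a step $\tau$. Let $q=(u_{ix}^\tau)_i$, indexed by the users who see $x$; the other entries are zero. Write $q=q^+-q^-$ for its positive and negative parts. Since $p^*_{ix}=0$, \eqref{eq:du} says that the next vector is $Mq+O(\eta\ell_\tau)$, where $M$ is the nonnegative linear map
\[
(Mq)_i=q_i\mathbf 1_{i\notin S_\tau}+W_{xi}\sum_{j\in S_\tau}q_j .
\]
If $x\notin B_0$, then $\|Mq\|\le\|q\|-(1-r_x(\theta^*))m_x^\tau$.

If $x\in B_0$, then $M$ preserves sums, and so
\[
\|Mq\|=\|q\|-2\sum_i\min\big((Mq^+)_i,(Mq^-)_i\big).
\]
One of $q^+,q^-$ has mass at least $m_x^\tau/2$ on $S_\tau$, so every entry of its image is at least $c\,m_x^\tau$. The image of the other has mass at least $N^\tau_x$. The last sum is thus at least $\min(c\,m_x^\tau,N_x^\tau)$.

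In both cases, the contribution of $x$ to $\nu_\tau$ is at most $C_x(U_x^\tau-U_x^{\tau+1})+C\eta\ell_\tau$ for a fixed constant $C_x$. Summing over $\tau$ and $x$ gives (i).

(ii) By \eqref{eq:du}, step $\tau$ changes $(u_{ix})_i$ by at most $C(m_x^\tau+\nu_\tau)$. Call a time $\tau$ \emph{calm} if $U_x^\tau\le3\eta\bar e$. If $\tau$ is not calm, then \eqref{eq:U} and $\theta_x^\tau\le\eta$ give $m_x^\tau\le U_x^\tau\le3N_x^\tau$, and hence $m_x^\tau\le3\nu_\tau$. This proves (ii) if no time of $J$ is calm.

Otherwise, the vectors at the first and at the last calm time differ by at most $6\eta\bar e$. The step taken at the last calm time, if it belongs to $J$, has $m_x^\tau\le3\eta\bar e$. The steps before the first calm time and after the last one contribute at most $C\nu(J)$.
\end{proof}

\subsubsection{A potential for each subsystem}
For $S\subseteq\cali$ and $K\subseteq B_0$, the \emph{residuals} of $(S,K)$ at time $\tau$ are the numbers $\|u_i^\tau\|$ for $i\in S$ and $|e_x^\tau|$ for $x\in K$. Let $R_\tau$ be the largest of them, and put
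\begin{align*}
D_K^\tau&=\Big(\sum_{x\in A}m_x^\tau\Big)^2+\sum_{x\in K}|e_x^\tau|\,m_x^\tau,\\
\Omega_K^\tau&=\nu_\tau+\sum_{x\in B_0\setminus K}m_x^\tau .
\end{align*}
The first quantity measures the progress made by the components in $A\cup K$. The second collects the errors and the motion of all other components. An \emph{$S$-segment} is one in which only users of $S$ are refreshed.

\begin{lemma}\label{lem:potential}
For every $(S,K)$ with $S\neq\emptyset$ there is a function $V$ of the state such that $0\le V_\tau\le CR_\tau$ and $|V_{\tau+1}-V_\tau|\le C\ell_\tau$. Moreover, for every $S$-segment $P=[s,t]$, with $R=R_s+\ell(P)$,
\[
V_t^2\le V_s^2-D_K(P)+CR\,\big(\eta R+\Omega_K(P)\big).
\]
\end{lemma}
\begin{proof}
\emph{Definition of $V$.} Let $\calu$ be the space of arrays $\xi$ with zero row sums such that $\xi_{ix}=0$ unless $i\in S$ and $i$ sees $x$. It contains the steps $d^\tau$ of every $S$-segment. Let $\calm\subseteq\calu$ be the subspace defined by the following equations, for all $i\in\cali$:
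\begin{equation}\label{eq:M}
\xi_{ix}=0\ \ (x\in B\setminus K),\qquad \xi_{ix}=W_{xi}\xi_{+x}\ \ (x\in K).
\end{equation}
On $\calu$ define
\begin{align*}
\ip\xi{\xi'}_A&=\sum_{i,x:\,p^*_{ix}>0}\xi_{ix}\xi'_{ix}/p^*_{ix},\\
H(\xi,\xi')&=\ip\xi{\xi'}_A-\sum_{x\in A}\xi_{+x}\xi'_{+x}/\theta^*_x,\\
\Phi_\tau(\xi)&=\ip{u^\tau}\xi_A+\sum_{x\in K}e_x^\tau\xi_{+x}.
\end{align*}
The functional $\Phi_\tau$ has norm $O(R_\tau)$, and it changes by $O(\ell_\tau)$ at step $\tau$. Since $p^*_{+x}=\theta^*_x$, the Cauchy--Schwarz inequality gives $0\le H(\xi,\xi)\le\ip\xi\xi_A$. It also shows that $H(\xi,\xi)=0$ exactly when $\xi_{ix}=W_{xi}\xi_{+x}$ for all $i$ and all $x\in A$.

Let $\calm_0=\{\xi\in\calm:H(\xi,\xi)=0\}$, and fix a complement $\calm_1$ of $\calm_0$ in $\calm$. Then $H$ is an inner product on $\calm_1$. For a functional $\Phi$, let $|\Phi|_*$ be the dual norm of its restriction to $\calm_1$. We set $V_\tau=|\Phi_\tau|_*$, and the first two claims follow.

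\emph{Two properties of $\Phi_\tau$.} Let $\xi\in\calm$, and let $\tau$ be a step of an $S$-segment. Insert \eqref{eq:du} and \eqref{eq:de} into $\Phi_{\tau+1}(\xi)-\Phi_\tau(\xi)$. By \eqref{eq:M}, the terms containing $z_i$ add up to $-z_i\sum_x\xi_{ix}=0$. What remains is
\begin{equation}\label{eq:dPhi}
\Phi_{\tau+1}(\xi)-\Phi_\tau(\xi)=-H(d^\tau,\xi)+O(\eta\ell_\tau\|\xi\|).
\end{equation}

Next let $\xi\in\calm_0$ and $v_x=\xi_{+x}$. Then $\xi_{ix}=W_{xi}v_x$ for all $i$ and $x$, and $v$ vanishes outside $A\cup K$. The zero row sums give $\sum_xW_{xi}v_x=0$ for every $i$, and also $\sum_xv_x=0$. Since $e^\tau_x=\sum_iW_{xi}/y_i(\theta^\tau)-1$, it follows that $\sum_xv_xe_x^\tau=0$. Together with \eqref{eq:colsum}, this yields
\[
\Phi_\tau(\xi)=\sum_{x\in A}v_x\,u^\tau_{+x}\Big(\frac1{\theta_x^*}-\frac1{\theta_x^\tau}\Big).
\]
If $v_x\neq0$, then $\xi_{ix}\ne0$ for every user $i$ who sees $x$. All these users are therefore in $S$, and $|u_{+x}^\tau|\le nR_\tau$. Hence
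\begin{equation}\label{eq:kernel}
\Phi_\tau(\xi)=O(\eta R_\tau\|\xi\|)\qquad\text{for }\xi\in\calm_0 .
\end{equation}

\emph{The displacement stays close to $\calm$.} Let $\sigma=\eta R+\Omega_K(P)$. Throughout $P$ we have $R_\tau\le CR$. The array $\xi=p^\tau-p^s$ lies in $\calu$, and its columns in $B\setminus K$ have norm at most $\Omega_K(P)$. For $x\in K$, summing \eqref{eq:du} and applying Lemma~\ref{lem:border}(ii) gives
\[
\xi_{ix}-W_{xi}\xi_{+x}=u^s_{ix}-u_{ix}^\tau+O(\eta R)=O(\sigma).
\]
So $\xi$ satisfies \eqref{eq:M} up to $O(\sigma)$. Fix a linear projection $\Pi$ of $\calu$ onto $\calm$, and write $p^\tau-p^s=\zeta^\tau+\lambda^\tau$ with $\zeta^\tau=\Pi(p^\tau-p^s)$. Then $\zeta^\tau=O(R)$ and $\lambda^\tau=O(\sigma)$. Summing \eqref{eq:dPhi}, we obtain
\begin{equation}\label{eq:Phi}
\Phi_\tau=\Phi_s-H(\zeta^\tau,\cdot)+O(\sigma)\qquad\text{on }\calm .
\end{equation}

\emph{The decrease of $V$.} Let $\zeta_1$ be the component of $\zeta^t$ in $\calm_1$. Since $H(\xi,\cdot)=0$ for $\xi\in\calm_0$,
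\[
|\Phi_s-H(\zeta^t,\cdot)|_*^2=V_s^2-2\Phi_s(\zeta_1)+H(\zeta^t,\zeta^t).
\]
By \eqref{eq:Phi}, the left side is $V_t^2+O(\sigma R)$. By \eqref{eq:kernel}, $\Phi_s(\zeta_1)=\Phi_s(\zeta^t)+O(\sigma R)$. With $Q(\zeta)=2\Phi_s(\zeta)-H(\zeta,\zeta)$, this reads
\[
V_s^2-V_t^2=Q(\zeta^t)+O(\sigma R).
\]
Now $Q(\zeta^s)=0$ and $\zeta^{\tau+1}-\zeta^\tau=\Pi d^\tau$. By \eqref{eq:Phi},
\begin{multline*}
Q(\zeta^{\tau+1})-Q(\zeta^\tau)\\=2\Phi_\tau(\Pi d^\tau)-H(\Pi d^\tau,\Pi d^\tau)+O(\sigma\ell_\tau).
\end{multline*}
We replace $\Pi d^\tau$ by $d^\tau=\Pi d^\tau+\lambda^{\tau+1}-\lambda^\tau$. In the quadratic term this costs $O(\sigma\ell_\tau)$ per step. In the linear term the total cost is $2\sum_\tau\Phi_\tau(\lambda^{\tau+1}-\lambda^\tau)$. This is $O(\sigma R)$ by summation by parts, because $\lambda^\tau=O(\sigma)$ while $\Phi_\tau$ has norm and total variation $O(R)$ on $P$. Therefore
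\[
V_s^2-V_t^2=\sum_{\tau=s}^{t-1}\big(2\Phi_\tau(d^\tau)-H(d^\tau,d^\tau)\big)+O(\sigma R).
\]
Finally, $\ip{u^\tau}{d^\tau}_A=\ip{d^\tau}{d^\tau}_A$, so each summand is at least $\ip{d^\tau}{d^\tau}_A+2\sum_{x\in K}e_x^\tau\delta_x^\tau$. The entries of $p^*$ sum to $1$, so $\ip{d^\tau}{d^\tau}_A\ge(\sum_{x\in A}m^\tau_x)^2$. By \eqref{eq:sign}, the summand is thus at least $D_K^\tau-CR\nu_\tau$. Since $\nu(P)\le\sigma$, the lemma follows.
\end{proof}

\subsubsection{The induction}
\begin{lemma}\label{lem:induction}
For all sufficiently small $\eta$, every $(S,K)$ and every $S$-segment $J=[s,t]$ satisfy
\begin{align}
\ell(J)&\le C\big(\sqrt{D_K(J)}+\Omega_K(J)\big),\label{eq:a}\\
\ell(J)&\le C\big(R_s+\Omega_K(J)\big).\label{eq:b}
\end{align}
\end{lemma}
\begin{proof}
We first check \eqref{eq:a} for a single step. For $x\in K$, \eqref{eq:U} gives $m_x^\tau\le|e_x^\tau|+2\min(m_x^\tau,N_x^\tau)$. Hence $(m_x^\tau)^2\le D_K^\tau+2\nu_\tau m_x^\tau$, and so $m_x^\tau\le\sqrt{D_K^\tau}+2\nu_\tau$. The components in $A$ contribute at most $\sqrt{D^\tau_K}$ to $\ell_\tau$, and those in $B\setminus K$ at most $\Omega_K^\tau$.

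We now use induction on $|S|+|K|$. There are finitely many pairs, so $\eta$ is reduced only finitely many times. If $S=\emptyset$, then $\ell(J)=0$. Assume that $S\ne\emptyset$.

Choose $C_1\ge2$ such that each residual changes by at most $C_1\ell_\tau$ at step $\tau$, and let $\varepsilon=1/(2C_1)$. Cut $J$ into consecutive \emph{pieces} as follows. A piece starting at time $a$ ends at the first time $b\le t$ with $\ell([a,b])>\varepsilon R_a$, and is then called \emph{complete}. If there is no such time, it ends at $t$. If $R_a=0$, nothing moves in the rest of $J$, and we discard that part.

\emph{Step 1: \eqref{eq:a} holds for each piece.} Let $P=[a,b]$ be a piece and $P'=[a,b-1]$. Since $\ell(P')\le\varepsilon R_a$, a residual that equals $R_a$ at time $a$ is at least $R_a/2$ throughout $P'$. There are two cases.

Suppose that this residual belongs to a user $j\in S$. A step of $P'$ that refreshes $j$ would have size at least $R_a/2>\varepsilon R_a$. So $P'$ is an $(S\setminus\{j\})$-segment, and \eqref{eq:a} holds for $P'$ by induction.

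Suppose that it belongs to a secret $x\in K$. Then
\[
m_x(P')^2\le\varepsilon R_a\,m_x(P')\le D_K(P').
\]
Hence $\Omega_{K\setminus\{x\}}(P')\le\Omega_K(P')+\sqrt{D_K(P')}$. Since also $D_{K\setminus\{x\}}\le D_K$, the induction hypothesis for $(S,K\setminus\{x\})$ gives \eqref{eq:a} for $P'$.

Adding the last step, we get in both cases
\begin{equation}\label{eq:piece}
\ell(P)\le C_2\big(\sqrt{D_K(P)}+\Omega_K(P)\big).
\end{equation}
The last step has size at most $nR_{b-1}\le\frac32nR_a$, so also $\ell(P)\le2nR_a$.

\emph{Step 2: complete pieces.} Let $P=[a,b]$ be complete, and let $\kappa\le\varepsilon/(2C_2)$ be a small positive constant.

If $\Omega_K(P)\le\kappa R_a$, then \eqref{eq:piece} gives $D_K(P)\ge(\varepsilon/(2C_2))^2R_a^2$. By Lemma~\ref{lem:potential},
\[
V_a^2-V_b^2\ge\big((\varepsilon/(2C_2))^2-C(\eta+\kappa)\big)R_a^2\ge cR_a^2,
\]
once $\kappa$ is fixed small enough and $\eta\le\kappa$. Since $V_a\le CR_a$, it follows that $V_a-V_b\ge cR_a\ge c\,\ell(P)$.

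If $\Omega_K(P)>\kappa R_a$, then $\ell(P)$, and hence $|V_a-V_b|$, is at most $C\,\Omega_K(P)$. So there are constants $C_3,C_4$ such that in both cases
\[
\ell(P)\le C_3(V_a-V_b)+C_4\,\Omega_K(P).
\]

\emph{Step 3: summation.} The complete pieces form a segment $[s,a]$, and the last inequality telescopes to $\ell([s,a])\le C(R_s+\Omega_K(J))$. The remaining piece, if any, has length at most $\varepsilon R_a\le\varepsilon\big(R_s+C_1\ell([s,a])\big)$. This proves \eqref{eq:b}.

If $J$ is a single piece, \eqref{eq:a} is \eqref{eq:piece}. Otherwise its first piece $P$ is complete, so $\varepsilon R_s<\ell(P)\le C_2(\sqrt{D_K(J)}+\Omega_K(J))$. Then \eqref{eq:a} follows from \eqref{eq:b}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:length}]
Take $S=\cali$ and $K=B_0$, so that $\Omega_K=\nu$. By \eqref{eq:b} and Lemma~\ref{lem:border}(i), $\ell(J)\le C(R_s+\eta\,\ell(J))$. For small $\eta$ this gives $\ell(J)\le CR_s$. By \eqref{eq:kl} and \eqref{eq:E}, $\|u^s\|\le\sqrt{2E_s}$. For $x\in B_0$ we have $e_x^s=\sum_iW_{xi}(1/y_i(\theta^s)-1)$, which is $O(\sqrt{E_s})$ by \eqref{eq:gap}. Hence $R_s\le C\sqrt{E_s}$.
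\end{proof}

\subsection{Proof of the progress bound}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
We keep the notation of the previous subsection, and write $\theta=\theta^s$, $E=E_s$, $\Gamma=E_s-E_t$ and $\ell=\ell(J)$. We first show that for every $x\in\calx$
\begin{equation}\label{eq:Ubound}
U_x^s\le C\big(\sqrt{\theta_x\Gamma}+\theta_x\ell\big).
\end{equation}
Since $U_x^s\le\theta_x(1+r_x(\theta))\le C\theta_x$, we may assume that $\Gamma\le\theta_x$.

List the users who see $x$ as $i_1,i_2,\dots$, in the order of the steps $\tau_1\le\tau_2\le\cdots$ at which they are first refreshed in $J$. Put
\[
\omega_h=\max_{s\le\tau\le\tau_h}|\theta_x^\tau-\theta_x|,\qquad \Sigma_h=\sum_{l<h}|u^s_{i_lx}|.
\]
For $s\le\tau\le\tau_h$, the formula $T_i(\phi)_x=\phi_xW_{xi}/y_i(\phi)$ gives
\begin{equation}\label{eq:Tdiff}
|T_i(\theta^\tau)_x-T_i(\theta)_x|\le(1+C\eta)W_{xi}\,\omega_h+C\theta_x\ell .
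\end{equation}
Up to time $\tau_h$, the entry $p_{ix}$ can have changed only for $i\in\{i_1,\dots,i_{h-1}\}$. Its total change then has the form $u_{ix}^s+T_i(\theta^\tau)_x-T_i(\theta)_x$ with $\tau<\tau_h$. Summing over these users, we get
\[
\omega_h\le\Sigma_h+(1+C\eta)(1-W_{xi_h})\,\omega_h+C\theta_x\ell .
\]
For small $\eta$ it follows that $\omega_h\le C(\Sigma_h+\theta_x\ell)$.

Let $j=i_h$. By Lemma~\ref{lem:descent} and \eqref{eq:kl}, step $\tau_h$ changes $\sqrt{p_{jx}}$ by at most $\sqrt\Gamma$. Since $p_{jx}^{\tau_h}=p_{jx}^s\le\theta_x$, we have
\[
|d^{\tau_h}_{jx}|\le2\sqrt{\theta_x\Gamma}+\Gamma\le3\sqrt{\theta_x\Gamma}.
\]
On the other hand, $d_{jx}^{\tau_h}=u_{jx}^s+T_j(\theta^{\tau_h})_x-T_j(\theta)_x$. So \eqref{eq:Tdiff} gives $|u_{jx}^s|\le C(\sqrt{\theta_x\Gamma}+\Sigma_h+\theta_x\ell)$, and \eqref{eq:Ubound} follows by induction on $h$.

We now bound the two parts of $E$ in \eqref{eq:E}. By \eqref{eq:kl} and \eqref{eq:Ubound},
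\[
\dkl(p^s\|T(\theta))\le C\sum_x(U_x^s)^2/\theta_x\le C(\Gamma+\ell^2).
\]
For the other part, consider the linear system
\[
\phi\in\Delta,\qquad y_i(\phi)=1\ \ (i\in\cali),\qquad \phi_x\le2\theta_x\ \ (x\in\calx).
\]
Its matrix does not depend on $\theta$, its solutions are MLEs, and $\theta^*$ is a solution when $\eta$ is small. By \eqref{eq:gap}, $\theta$ violates it by $O(\sqrt E)$. Theorem~\ref{thm:hoffman} gives a solution $\phi$ with $\|\phi-\theta\|\le C\sqrt E$. This solution also satisfies $|\phi_x-\theta_x|\le\theta_x$ for all $x$. By concavity, \eqref{eq:colsum} and \eqref{eq:Ubound},
\[
L^*-L(\theta)\le\sum_xe_x^s(\phi_x-\theta_x)\le C\big(\Lambda\sqrt\Gamma+\ell\sqrt E\big),
\]
where
\[
\Lambda=\sum_x\frac{|\phi_x-\theta_x|}{\sqrt{\theta_x}}\le\sum_x|\phi_x-\theta_x|^{1/2}\le CE^{1/4}.
\]
Altogether, $E\le C(\Lambda\sqrt\Gamma+\Gamma+\ell\sqrt E+\ell^2)$. If $\ell<c\sqrt E$ with $c$ small, the last two terms can be absorbed. Since $\Gamma\le E\le1$, we obtain
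\[
E\le C(\Lambda+\sqrt E)\sqrt\Gamma\le CE^{1/4}\sqrt\Gamma,
\]
that is, $\Gamma\ge cE^{3/2}$.

If $\theta^*$ is nondegenerate, then $\theta_x\le CE$ on $B$ by \eqref{eq:gap}, while $\theta_x\ge c$ on $A$. So $\Lambda\le C\sqrt E$, and the same argument gives $\Gamma\ge cE$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Trapping.} Fix an MLE $\theta^*$, and let $\eta$ be valid for both Propositions~\ref{prop:length} and~\ref{prop:round}. With $C$ from Proposition~\ref{prop:length}, choose $\varepsilon\in(0,1]$ such that $C\sqrt\varepsilon$ and $\sqrt{2\varepsilon}$ are at most $\eta/3$. Suppose that at a time $s=t_{k_0}$
\begin{equation}\label{eq:trap}
\|\theta^s-\theta^*\|<\eta/3\qquad\text{and}\qquad E_s\le\varepsilon .
\end{equation}
If $[s,t]$ is $\eta$-near $\theta^*$, then $\|\theta^t-\theta^*\|\le2\eta/3$ by Proposition~\ref{prop:length}, and $\ell_t\le\eta/3$ by Lemma~\ref{lem:descent}. So $[s,t+1]$ is $\eta$-near $\theta^*$ as well. The run therefore stays $\eta$-near $\theta^*$ forever, and
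\begin{equation}\label{eq:tail}
\sum_{\tau\ge t}\ell_\tau\le C\sqrt{E_t}\qquad\text{for all }t\ge s .
\end{equation}

\emph{Counting rounds.} For an integer $h\ge0$, consider the rounds after time $s$ that start with free energy in $(4^{-h-1},4^{-h}]$. By \eqref{eq:tail} their total length is at most $C2^{-h}$, so $O(1)$ of them satisfy the first alternative of Proposition~\ref{prop:round}. Together they lower the free energy by at most $4^{-h}$, so $O(2^h)$ of them satisfy the second. Summing over $h$, we see that for $0<a\le1$ only $O(a^{-1/2})$ rounds after time $s$ start with free energy at least $a$. Hence
\begin{equation}\label{eq:Erate}
E_{t_k}\le C/(k-k_0)^2\qquad\text{for all }k>k_0,
\end{equation}
with $C$ depending only on $G,w,\theta^*$. If $\theta^*$ is nondegenerate, each $h$ accounts for only $O(1)$ rounds, and $E_{t_k}$ decays geometrically.

\emph{Entering a trap.} The set of MLEs is compact, so finitely many of the open balls in \eqref{eq:trap} cover it. Outside their union, $L^*-L$ is bounded below by a positive number. So there is $\varepsilon_0>0$, depending only on $G$ and $w$, such that $E_s\le\varepsilon_0$ implies \eqref{eq:trap} for one of finitely many points $\theta^*$. By Proposition~\ref{prop:global}, $E_{t_{k_0}}\le\varepsilon_0$ for some $k_0$.

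By \eqref{eq:tail} the estimates converge, and the limit $\hat\theta$ is an MLE because $E_t\to0$. For $k>2k_0$ the stated bounds follow from \eqref{eq:tail}, \eqref{eq:Erate} and $L^*-L(\theta^t)\le E_t\le E_{t_k}$. Enlarging $C$ covers the remaining values of $k$. If $\hat\theta$ is nondegenerate, we apply the first two parts with $\theta^*=\hat\theta$ and a large $k_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $\kappa=\min_{i,x,x'}w_ig_{xi}/g_{x'i}>0$. Then $\theta_x^t\ge p_{jx}^t\ge\kappa\,\psi^t_{jx}$ for all $j,x,t$. If $t_k\le t<t_{k+1}$, some user $j$ has not been refreshed in $[t_k,t]$, and so $\theta_x^t\ge\kappa\mu_k$ for all $x$. Every prior stored at time $t_{k+1}$ is one of these estimates. Hence $\mu_{k+1}\ge\kappa\mu_k$.

Proposition~\ref{prop:global} therefore applies to the family of all fair schedules, and the index $k_0$ in the previous proof can be chosen independently of the schedule. The constants in \eqref{eq:tail} and \eqref{eq:Erate} belong to finitely many points $\theta^*$, so \eqref{eq:rates} is uniform for $k>2k_0$. For $k\le2k_0$ we use $\|\theta^t-\hat\theta\|\le2$ and $L^*-L(\theta^t)\le E_0$.
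\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:leave}]
Choose a time $s$ from which only users of $S$ are refreshed. Replace the other users by one new user for each $x$ with $c_x>0$, whose weight is $c_x$ and whose column is the indicator of $x$. The weights still sum to $1$, and every secret is still seen by some user. Under any fully supported prior, the weighted posterior of the new user is the mass $c_x$ at $x$. So we may refresh the new users at every step without changing $\theta^t$.

Started from the priors $\psi_i^s$ for $i\in S$, the new instance has a fair schedule and reproduces the estimates and step sizes from time $s$ on. Its log-likelihood is the function in the statement. The result follows from Theorem~\ref{thm:main}.
\end{proof}

\end{document}
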